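# Properly Learning All Width Two Branching Programs in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that width two branching programs of polynomial size, with no restriction on the number of sinks, are properly PAC learnable under any distribution in time $2^{\tilde O(n^{2/3})}$. The running time remains $2^{o(n)}$ for programs with $2^{o(n)}$ sinks. The algorithm is deterministic and also learns exactly from equivalence queries alone. For monotone width two programs we reduce the time to $2^{\tilde O(\sqrt n)}$. We show that this is optimal for proper equivalence queries, up to a logarithmic factor in the exponent.

Distribution-free algorithms were previously known for programs with two sinks [BTW96] and with a bounded number of sinks [BBTV96].

## 1 Introduction

Branching programs become hard to learn at very small widths. Programs of width five capture $NC^1$ [B89], so under cryptographic assumptions they cannot be learned in polynomial time [KV89]. Width three suffices to compute a candidate weak pseudorandom function that is conjectured to be exponentially secure [BIPSW18]. If that conjecture holds, then two is the largest width at which all programs of polynomial size could be learned from random examples in time $2^{o(n)}$.

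What is known about width two depends on the number of sinks. In the terminology of Borodin et al. [BDFP86], a program is *strict* if it has one accepting and one rejecting sink. It is *monotone* if it has one rejecting sink and any number of accepting ones. Following work of Ergün et al. [ERR95] on ordered programs, Bshouty, Tamon and Wilson [BTW96] proved that strict programs are properly PAC learnable in polynomial time. Bergadano et al. [BBTV96] showed that programs with a bounded number of sinks are learnable from equivalence queries. They also learned monotone programs, but needed both membership queries and the uniform distribution. We know of no earlier distribution-free algorithm that runs in time $2^{o(n)}$ for width two programs of polynomial size, even monotone ones.

Monotone programs include DNF formulae, for which subexponential algorithms do exist. Bshouty [B96] obtained time $2^{\tilde O(\sqrt n)}$, and Klivans and Servedio [KS04] obtained $2^{\tilde O(n^{1/3})}$. With DNF hypotheses, time $2^{\tilde O(\sqrt n)}$ was achieved by Alekhnovich et al. [ABFKP08] in the PAC model and by Hellerstein et al. [HKSS12] with equivalence queries.

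These methods do not carry over directly to width two. The combinatorial arguments of [B96, HKSS12] eliminate many long terms by fixing one variable. A width two program, however, can test a long conjunction of equations $x_i=x_j$, which survives the fixing of any one variable. Real polynomials do handle such conjunctions: Sherstov [S20] approximates every 2-CNF within $\epsilon$ in degree $O(n^{2/3}\log^{1/3}(1/\epsilon))$ (see [CFPS26] for a recent use of such bounds in learning). But a width two program can also test arbitrary parities, and parity has threshold degree $n$ [MP69].

We show that every width two program with $k$ sinks is equivalent to a decision list in which each test is the conjunction of one parity and
$$r=O\bigl(\min\{k,\ n^{2/3}\log^{1/3}(nk)\}\bigr)$$
literals. The exponent $2/3$ in this characterization is optimal. The main step is a restriction lemma for families of 2-CNFs over an arbitrary subset of the cube, which takes the place of the seed lemma for DNF in [HKSS12]. From it we obtain a proper learning algorithm that runs in time $n^{O(r)}$. A different argument gives a faster algorithm for monotone programs.

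Figure 1 compares the results. As in [ABFKP08, HKSS12], *proper* refers to the form of the hypothesis. Our hypotheses are width two programs, but they may have more nodes and more sinks than the target.

| Width two programs | Time | Model | Reference |
|---|---|---|---|
| strict | polynomial | proper PAC | [BTW96] |
| bounded number of sinks | polynomial | EQ | [BBTV96] |
| monotone, polynomial size | $2^{O(\sqrt n\log n)}$ | proper EQ and PAC | Theorem 8 |
| monotone, polynomial size | at least $2^{\Omega(\sqrt n)}$ | proper EQ | Theorem 10 |
| all, polynomial size | $2^{O(n^{2/3}\log^{4/3}n)}$ | proper EQ and PAC | Theorem 6 |
| all, $2^{o(n)}$ sinks | $2^{o(n)}$ | proper EQ and PAC | Theorem 6 |

Figure 1: Distribution-Free Learning of Width Two Branching Programs (EQ stands for equivalence queries)

Section 2 fixes notation and recalls the facts we need about strict programs. Section 3 proves the characterization, and Section 4 derives the main theorem from it. Section 5 treats monotone programs, and Section 6 proves the lower bound.

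## 2 Preliminaries

All functions are over the variables $x_1,\dots,x_n$, where $n\ge2$. We identify a Boolean function with the set of points where it equals 1. Sums of bits are taken modulo two, and logarithms are to base two. The *weight* of a point is its number of ones.

A *term* is a set of literals on distinct variables, read as their conjunction. Unions of terms are written by juxtaposition. Let $Q_r$ be the number of terms with at most $r$ literals. For $1\le r\le 2n$ we have $Q_r\le(2en/r)^r$.

A *parity* is an affine function over $GF(2)$, possibly constant. A *flat* is a conjunction of parities that each depend on at most two variables. Every flat is a 2-CNF, and a nonempty flat is an affine subspace defined by at most $n$ such parities. We write $\mathrm{aff}(P)$ for the affine hull of $P$, with $\mathrm{aff}(\emptyset)=\emptyset$. A chain of affine hulls has at most $n+1$ strict inclusions.

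A *width two branching program* is a levelled acyclic digraph with a designated source and at most two nodes on each level. Each sink is labelled 0 or 1. Every other node reads a variable and passes to a node of the next level determined by the value read. Variables may be read in any order and any number of times. The class $\mathcal W_2(k)$ consists of the functions computed by such programs with at most $k$ sinks, where $k\ge2$. The class $\mathcal{SW}_2$ consists of those computed by strict programs.

A *decision list* $((g_1,v_1),\dots,(g_s,v_s))$, with $g_s=1$, has the value $v_i(x)$ at $x$, where $i$ is least such that $g_i(x)=1$. The pairs are its *rules* and the $g_i$ are its *tests*.

In the PAC model [V84], the learner receives independent labelled examples from an unknown distribution. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$. In the *equivalence query* model [A88], the learner proposes hypotheses until one equals the target. After each wrong proposal it receives an arbitrary point where the two differ. In both models the learner is given $n$ and $k$.

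We use the following description of strict programs.

**Fact 2.1** [BTW96, Lemma 2 and the proof of Theorem 6] *Every function in $\mathcal{SW}_2$ is computed by a decision list $((p_1,\ell_1),\dots,(p_u,\ell_u))$ with $u\le n+1$, where the $p_j$ and $\ell_j$ are parities and each $p_j$ depends on at most two variables.*

We combine it with the decomposition of a program into strict pieces, which goes back to [BDFP86].

**Lemma 1**

1. *Every $f\in\mathcal W_2(k)$ is computed by a decision list with constant outputs that has at most $k-1$ tests from $\mathcal{SW}_2$ followed by the test 1. It is also computed by a list of at most $k(n+1)$ rules $(F_i\wedge\ell_i,b_i)$, where $F_i$ is a flat, $\ell_i$ is a parity and $b_i\in\{0,1\}$.*
2. *A monotone program with at most $k$ sinks computes a disjunction of at most $k(n+1)$ such functions $F_i\wedge\ell_i$.*
3. *Any list of $s$ rules $(F_i\wedge\ell_i,b_i)$ can be converted in polynomial time to a width two program of size $O(ns)$. A disjunction of such tests can be converted likewise to a monotone program.*

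**Proof** Delete the nodes that have no path from the source. If a level other than the last contains a sink, then all computations that continue pass through its other node. Cut the program at these levels. Each piece that ends in two nodes is a strict program, which tests whether a particular sink is reached. A final piece that ends in a single node is constant. This gives the first list, which has one rule for each sink.

A function written as in Fact 2.1 is the disjunction over $j$ of
$$(\bar p_1\wedge\dots\wedge\bar p_{j-1}\wedge p_j)\wedge\ell_j .$$
Replacing each test by its disjuncts gives the second list.

For a monotone program, let $g_1,g_2,\dots$ be the tests of the first list. If no rule has output 0 then $f=1$. Otherwise exactly one rule does, say the $j$th, and $f=g_1\vee\dots\vee g_{j-1}\vee\bar g_j$. Since $\mathcal{SW}_2$ is closed under negation, the same expansion proves the second statement.

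For the third statement, regard the two nodes of a level as storing a bit $z$, and let $a,b$ be literals. One level can replace $z$ by $z+1$, $z+a$ or $z\wedge a$. Two levels can replace $z$ by $z\wedge(a+b)$: the first stores $b$ if $z=1$ and $a$ if $z=0$, and the second adds $a$. So $O(n)$ levels compute $F_i\wedge\ell_i$, starting from $z=0$. Make the final node $z=1$ a sink labelled $b_i$, and start the next test at the node $z=0$. The last rule becomes a single sink. For a disjunction, this is the only rejecting sink. ■

## 3 A Characterization of $\mathcal W_2(k)$

Let $\mathcal L_r$ be the class of functions computed by decision lists with constant outputs and tests $\tau\wedge\ell$, where $\tau$ is a term of at most $r$ literals and $\ell$ is a parity. Such lists convert to width two programs by Lemma 1. In this section we prove a converse with small $r$.

We start with the restriction lemma. Its proof counts terms, giving more weight to those that simplify more of the formulae. If no short term simplifies all of them, then the weighted count grows faster than the number of terms allows. The injection used for this is in the spirit of Razborov's proof of the switching lemma [R95].

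**Lemma 2** *Let $S\subseteq\{0,1\}^n$ be nonempty, let $F_1,\dots,F_m$ be 2-CNFs with $m\ge2$, and let*
$$t=\bigl\lceil 4(n^2\log m)^{1/3}\bigr\rceil .$$
*There is a term $\sigma$ of at most $2t$ literals such that $S\cap\sigma\neq\emptyset$ and each $F_i$ agrees on $S\cap\sigma$ with a function of at most $t$ variables.*

**Proof** If $t\ge n$ the empty term works, so assume $t<n$. Call a term $\sigma$ *feasible* if $S\cap\sigma\ne\emptyset$. A feasible term $\sigma$ *settles* $i$ if $F_i$ agrees on $S\cap\sigma$ with a function of at most $t$ variables. In that case every feasible extension of $\sigma$ also settles $i$. Let $N(\sigma)$ be the number of indices that $\sigma$ does not settle. Suppose, for a contradiction, that $N(\sigma)\ge1$ for every feasible $\sigma$ with $|\sigma|\le2t$.

Let $a$ be a literal whose variable is not in $\sigma$. Call the triple $(\sigma,i,a)$ *critical* if $\sigma a$ is feasible and settles $i$, while $\sigma$ does not settle $i$. Put $M=t/\log m$ and
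$$\alpha_j=\sum_{\substack{\sigma\text{ feasible}\\|\sigma|=j}}N(\sigma)^{-M},\qquad
\beta_j=\sum_{\substack{(\sigma,i,a)\text{ critical}\\|\sigma|=j}}N(\sigma)^{-M-1}.$$

First we show that
$$M\beta_j\le(j+1)\,\alpha_{j+1}\qquad(0\le j\le 2t-1).\tag{1}$$
Let $\sigma a$ be feasible with $|\sigma|=j$. The number of $i$ for which $(\sigma,i,a)$ is critical is $D=N(\sigma)-N(\sigma a)$. The function $y\mapsto y^{-M}$ is convex for $y>0$, so
$$N(\sigma a)^{-M}\ \ge\ N(\sigma)^{-M}+MD\,N(\sigma)^{-M-1}\ \ge\ MD\,N(\sigma)^{-M-1}.$$
Sum this over the pairs $(\sigma,a)$. Every feasible term of size $j+1$ occurs $j+1$ times on the left, which proves (1).

Next we show that
$$t\,\alpha_j\le\beta_j+\beta_{j+1}\qquad(0\le j\le 2t-2).\tag{2}$$
Fix a feasible $\sigma$ of size $j$ and an index $i$ that it does not settle. Call the negations of the clauses of $F_i$ *forbidden terms*. Each has at most two literals. None is a subterm of $\sigma$, since otherwise $F_i$ would vanish on $\sigma$.

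An *obstruction* is a minimal term $\pi$, on variables outside $\sigma$, such that $\sigma\pi$ is feasible and has a forbidden subterm. It has one or two literals. A point of $S\cap\sigma$ falsifies $F_i$ exactly when it satisfies an obstruction. Since $i$ is not settled, more than $t$ literals occur in obstructions. For each such literal $b$ the term $\sigma b$ is feasible, and we assign a critical triple to $(\sigma,i,b)$ as follows.

1. If $\sigma b$ settles $i$, assign $(\sigma,i,b)$ itself.
2. Otherwise $\{b\}$ is not an obstruction, so $b$ belongs to an obstruction $\{a,b\}$ of size two. Then $\sigma ba$ is feasible and $F_i$ vanishes on it. Assign $(\sigma b,i,a)$.

This assignment is injective as $(\sigma,i,b)$ varies with $|\sigma|=j$. The size of the first component tells the two cases apart, and the first case is clear. In the second case, minimality implies that neither $\sigma a$ nor $\sigma b$ has a forbidden subterm. Hence $\{a,b\}$ is the only forbidden subterm of $\sigma ba$. The assigned triple therefore determines $b$, and with it $\sigma$.

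Since $N(\sigma b)\le N(\sigma)$, each assigned triple contributes at least $N(\sigma)^{-M-1}$ to $\beta_j+\beta_{j+1}$. For each $\sigma$ there are at least $tN(\sigma)$ pairs $(i,b)$. This proves (2).

For $j\le2t-2$, inequalities (1) and (2) give
$$tM\alpha_j\le(j+1)\alpha_{j+1}+(j+2)\alpha_{j+2}\le4t\max\{\alpha_{j+1},\alpha_{j+2}\}.$$
Start from $\alpha_0\ge m^{-M}=2^{-t}$ and apply this $t$ times. We reach some $j\le2t$ with $\alpha_j\ge(M/8)^t$. On the other hand, $\alpha_j\le Q_{2t}\le(en/t)^{2t}$. It follows that
$$t^3\le8e^2n^2\log m<64\,n^2\log m,$$
contrary to the choice of $t$. ■

We can now prove the characterization. Define
$$r(n,k)=\min\Bigl\{\,n,\ \ 2k-2,\ \ 3\bigl\lceil4\bigl(n^2\log(k(n+1))\bigr)^{1/3}\bigr\rceil\Bigr\}.$$

**Lemma 3** *We have $\mathcal W_2(k)\subseteq\mathcal L_{r(n,k)}$. Moreover, for any $r$, every function in $\mathcal L_r$ has an $\mathcal L_r$ list with at most $(n+1)Q_r$ rules.*

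**Proof** Let $f\in\mathcal W_2(k)$. We claim that for every nonempty $S$ there is a test $\tau\wedge\ell$, with $|\tau|\le r(n,k)$, such that $S\cap\tau\cap\ell$ is nonempty and $f$ is constant on it. We prove the three bounds on $|\tau|$ separately.

1. For the bound $n$, let $\tau$ specify one point of $S$ and let $\ell=1$.

2. For the bound $2k-2$, take the at most $k-1$ strict tests of Lemma 1 in turn, starting with the empty term $\tau$. Write the current strict test as in Fact 2.1. Let $p_j$ be the first of its tests that equals 1 at some point $x\in S\cap\tau$. Extend $\tau$ by the values that $x$ gives to the at most two variables of $p_j$. The set $S\cap\tau$ stays nonempty, and on it the strict test equals $\ell_j$.

   At the end, every test in the first list of Lemma 1 agrees with a parity on $S\cap\tau$. Let $\ell$ be the first of these parities that does not vanish on $S\cap\tau$.

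3. For the last bound, take the rules $(F_i\wedge\ell_i,b_i)$ of Lemma 1, repeating one if necessary so that there are $m=k(n+1)$ of them. Let $\sigma$ and $t$ be given by Lemma 2. Let $i$ be the first rule whose test holds at some point $x\in S\cap\sigma$. Extend $\sigma$ to $\tau$ by the values that $x$ gives to the at most $t$ variables that determine $F_i$ on $S\cap\sigma$.

   Then $|\tau|\le3t$. On $S\cap\tau$ we have $F_i=1$, and all earlier tests vanish. So $f=b_i$ on $S\cap\tau\cap\ell_i$, and this set contains $x$.

Now build a list greedily, as in [R87]. Start with $S=\{0,1\}^n$, append the rule supplied by the claim, remove the points it covers, and repeat until $S$ is empty. Replacing the last test by 1 gives a list for $f$.

For the length bound, take any $\mathcal L_r$ list and delete the rules that decide no point. Consider a remaining rule with test $\tau\wedge\ell$. Let $S$ be the set of points that reach it, and let $S'$ be the set of points that pass beyond it. The parity $\ell$ vanishes on $S'\cap\tau$ but not on $S\cap\tau$, so
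$$\mathrm{aff}(S'\cap\tau)\subsetneq\mathrm{aff}(S\cap\tau).$$
Hence each term occurs at most $n+1$ times. The last remaining test may again be replaced by 1. ■

For DNF formulae of polynomial size, terms of $\tilde O(\sqrt n)$ literals suffice [B96]. The next lemma shows that width two programs need the larger exponent.

**Lemma 4** *Let $n=2a^3$ for an integer $a\ge5$. Some monotone width two program of polynomial size computes a function that is not in $\mathcal L_r$ for any $r\le a^2/2$.*

**Proof** Name the variables $u_i,v_i$, with indices modulo $a^3$. Split the indices into $a$ sets of size $a^2$. For each such set $I$ and each shift $s$, form the flat
$$\bigwedge_{i\in I}\,[u_i=v_{i+s}].$$
Let $f$ be the disjunction of these $a^4$ flats. Each equation $u_i=v_j$ occurs in exactly one flat, and each variable occurs in $a^3$ flats. The first satisfiable test of a list for $f$ must make $f$ constant. So it suffices to show that $f$ takes both values on every nonempty set $\tau\wedge\ell$ with $|\tau|\le a^2/2$.

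The equations of a flat use disjoint pairs of variables, and at least $a^2/2$ of these pairs avoid $\tau$. Thus $f$ accepts at most a fraction $a^42^{-a^2/2}<1/2$ of $\tau$. Since $\ell$ accepts at least half of $\tau$, the function $f$ has a zero in $\tau\wedge\ell$.

At most $|\tau|^2/4\le a^4/16$ flats have an equation with both variables in $\tau$. Discard them. If $\ell$ is not constant on $\tau$, choose a variable $z$ outside $\tau$ on which it depends, and also discard the $a^3$ flats that involve $z$. Some flat remains, and it meets $\tau$. Take a common point and flip $z$ if necessary. This gives a point of $\tau\wedge\ell$ where $f=1$. ■

## 4 Properly Learning $\mathcal W_2(k)$

There are $Q_r$ short terms but $2^{n+1}$ parities, so we cannot afford to enumerate the tests. We enumerate the terms and treat the parities by linear algebra. For a flat $B$ and a set of points $P$, put
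$$B[P]=B\setminus\mathrm{aff}(P\cap B).$$

**Fact 4.1** *The set $B[P]$ contains every set $B\wedge\ell$, with $\ell$ a parity, that is disjoint from $P$. It is the union of at most $n$ sets of this form, and these can be found in polynomial time. Adding a point of $B[P]$ to $P$ strictly enlarges $\mathrm{aff}(P\cap B)$.*

**Proof** A parity that vanishes on $P\cap B$ vanishes on its affine hull, which gives the first statement. If $P\cap B$ is empty then $B[P]=B\wedge1$. Otherwise Gaussian elimination finds at most $n$ parities whose common zero set is the hull. The last statement is immediate from the definition. ■

The next algorithm is an instance of the method of Helmbold, Sloan and Warmuth [HSW90] for nested differences of intersection-closed classes.

**Lemma 5** *The class $\mathcal L_r$ is learnable from $O(n^2Q_r^2)$ equivalence queries in deterministic time $\mathrm{poly}(n,Q_r)$, with $\mathcal L_r$ lists as hypotheses.*

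**Proof** Let $L=2(n+1)Q_r$. The algorithm keeps sets $P_1,\dots,P_L$, initially empty, and puts
$$U_j=\bigcup_{|\tau|\le r}\tau[P_j].$$
Its hypothesis has the value $j\bmod2$ at $x$, where $j$ is least such that $x\in U_j$. If there is no such $j$ the value is 0. By Fact 4.1 this is an $\mathcal L_r$ list of size $\mathrm{poly}(n,Q_r)$. A counterexample $x$ is added to $P_j$ for this least $j$.

Take a list for the target $f$ with at most $(n+1)Q_r$ rules, as in Lemma 3. Insert identically zero tests so that the $j$th rule has output $j\bmod 2$. Call the resulting tests $G_1,\dots,G_{L'}$, where $L'\le L$ and $G_{L'}=1$.

We claim that $P_j\cap G_j=\emptyset$ for all $j\le L'$ at all times. Assume this holds when a counterexample $x$ arrives. By Fact 4.1, $G_j\subseteq U_j$ for all $j\le L'$. In particular, the least $j$ with $x\in U_j$ exists and is at most $L'$, and $x$ lies in no $G_i$ with $i<j$. If $x$ were in $G_j$ we would have $f(x)=j\bmod2$, so $x$ would not be a counterexample. This proves the claim.

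Each counterexample enlarges one of the $LQ_r$ hulls $\mathrm{aff}(P_j\cap\tau)$. Hence there are at most $(n+1)LQ_r$ counterexamples. ■

Our main result now follows.

**Theorem 6** *Let $r=r(n,k)=O(\min\{k,\ n^{2/3}\log^{1/3}(nk)\})$. Using width two branching programs as hypotheses, the class $\mathcal W_2(k)$ is*

1. *exactly learnable from equivalence queries in deterministic time $\mathrm{poly}(n,Q_r)$, and*
2. *PAC learnable under any distribution in time $\mathrm{poly}(n,Q_r,\frac1\epsilon,\log\frac1\delta)$, with sample complexity*
$$O\Bigl(\frac1\epsilon\bigl(n^2Q_r+\log\frac1\delta\bigr)\Bigr).$$

*Here $Q_r\le(2en/r)^r$. This is polynomial in $n$ for constant $k$, is $2^{O(n^{2/3}\log^{4/3}n)}$ for $k=\mathrm{poly}(n)$, and is $2^{o(n)}$ for $k=2^{o(n)}$.*

**Proof** By Lemma 3 the target is in $\mathcal L_r$. For the first part, run the algorithm of Lemma 5 and convert each hypothesis to a program by Lemma 1.

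For the second part, draw a sample and answer each query with a misclassified sample point, stopping when there is none. The result is a function in $\mathcal L_r$ that is consistent with the sample. A rule is described by $O(n)$ bits, so Lemma 3 gives $\log|\mathcal L_r|=O(n^2Q_r)$. By Occam's razor [BEHW87], a sample of size $\frac1\epsilon(\ln|\mathcal L_r|+\ln\frac1\delta)$ suffices.

The estimates of $Q_r$ follow by substitution. For the last one, $k=2^{o(n)}$ gives $r=o(n)$, and hence $r\log(2en/r)=o(n)$. ■

These bounds do not depend on the length of the target program. For strict targets the algorithm of [BTW96] remains preferable, since it uses fewer examples and returns a strict program.

## 5 Properly Learning Monotone Programs

By Lemma 4, enumerating short terms cannot beat the exponent $2/3$ even for monotone programs. We get past it by allowing flats with many equations and describing each one by a few positive examples.

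Add a coordinate $x_0$ that is always 0. Every equation of a nonempty flat then has the form $x_i+x_j=c$ with $0\le i<j\le n$. For a nonempty set $Y$ of points, partition $\{0,\dots,n\}$ into *blocks*, putting $i$ and $j$ together when $y_i+y_j$ is constant over $y\in Y$. For any point $x$ define the flat
$$B(Y,x)=\{z:\ z_i+z_j=x_i+x_j\text{ whenever $i$ and $j$ share a block of }Y\}.$$
Define also the potential
$$\Phi(Y)=\sum_{C\text{ a block of }Y}\bigl(|C|\log|C|+(|C|-1)\log(n+1)\bigr).$$
It lies between 0 and $\Phi^*=2(n+1)\log(n+1)$. Say that $x$ is *$w$-close* to $Y$ if $\Phi(Y)-\Phi(Y\cup\{x\})\le w$.

**Lemma 7** *Let $Y$ be nonempty and let $w$ be a positive integer.*

1. *If a flat $F$ contains $Y\cup\{x\}$, then $x\in B(Y,x)\subseteq F$.*
2. *There are at most $3\cdot2^w$ distinct flats $B(Y,x)$ for which $x$ is $w$-close to $Y$. They can be listed in time $2^w\,\mathrm{poly}(n,|Y|)$.*

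**Proof** Clearly $x\in B(Y,x)$. Let $z_i+z_j=c$ be an equation of $F$. It holds on $Y$, so $i$ and $j$ share a block. It also holds at $x$, so it holds on all of $B(Y,x)$. This proves the first statement.

For the second, fix $y\in Y$. A point $x$ splits each block into two parts, one possibly empty, according to the value of $x_i+y_i$. The nonempty parts are the blocks of $Y\cup\{x\}$. These unordered splits determine $B(Y,x)$, and every choice of splits arises from some $x$.

The drop in $\Phi$ is a sum of costs, one for each block. A block that stays whole costs nothing. Splitting a block of size $s$ into nonempty parts of sizes $c$ and $s-c$ costs
$$\log\frac{s^s}{c^c(s-c)^{s-c}}+\log(n+1)\ \ge\ \log\Bigl((n+1)\binom sc\Bigr).$$
So the sum of $2^{-\mathrm{cost}}$ over the splits of this block is at most $1+s/(n+1)$. The block sizes add up to $n+1$, so the product of these sums is at most $e$. Hence at most $e2^w$ choices of splits have total cost at most $w$.

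To list these choices, go through the blocks recursively, trying only part sizes whose cost fits the remaining budget. Every partial choice can be completed at no further cost, so the time per choice is polynomial. ■

Every function has a DNF with at most $2^n$ terms, so we may assume that $k\le 2^n+1$.

**Theorem 8** *Monotone width two programs with at most $k$ sinks are exactly learnable from equivalence queries in deterministic time*
$$T=2^{O\left(\sqrt{n\log n\,\log(nk)}\right)},$$
*with monotone width two programs as hypotheses. They are properly PAC learnable under any distribution in time $\mathrm{poly}(T,\frac1\epsilon,\log\frac1\delta)$.*

**Proof** Put
$$m=k(n+1),\qquad w=\Bigl\lceil\sqrt{n\log n\,\log(nk)}\Bigr\rceil,\qquad d=1+\lfloor\Phi^*/w\rfloor .$$
The algorithm stores the set $P$ of counterexamples that the target accepts and the set $R$ of those that it rejects. A *candidate* is a flat $B(Y,x)$, where $Y\subseteq P$, $1\le|Y|\le d$, and $x$ is any point of the cube that is $w$-close to $Y$. The hypothesis is the union of $B[R]$ over all candidates $B$. Fact 4.1 and Lemma 1 turn it into a monotone program.

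First we bound $|P|$. By Lemma 1 the target is a disjunction of at most $m$ functions $F_i\wedge\ell_i$. For the analysis, place each new point $x$ of $P$ in a set $Y_i$, choosing $i$ so that $x\in F_i\wedge\ell_i$. We show by induction that $|Y_i|\le d$, and that every insertion into $Y_i$ after the first lowers $\Phi(Y_i)$ by more than $w$.

Suppose that $Y_i$ is nonempty when $x$ arrives, and that $x$ is $w$-close to $Y_i$. Then $B=B(Y_i,x)$ is already a candidate, and $x\in B\subseteq F_i$ by Lemma 7. The target accepts all of $B\wedge\ell_i$, so this set is disjoint from $R$. By Fact 4.1 it lies in $B[R]$. Thus the hypothesis accepts $x$, which is impossible for a positive counterexample.

The insertion therefore lowers $\Phi(Y_i)$ by more than $w$. This can happen at most $\lfloor\Phi^*/w\rfloor$ times, which completes the induction. It follows that $|P|\le md$.

Candidates are never removed. By Lemma 7 their total number is at most
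$$K=3\cdot2^w(md+1)^d.$$
Each new point of $R$ enlarges $\mathrm{aff}(R\cap B)$ for some candidate $B$, so $|R|\le(n+1)K$. The running time is therefore $\mathrm{poly}(n,K)$. Since $\log(nk)=O(n)$, we have
$$\log K=O\Bigl(w+\Bigl(1+\frac{n\log n}{w}\Bigr)\log(nk)\Bigr)=O(w).$$

For the PAC statement we use the simulation of [A88]. Test each hypothesis on $O(\frac1\epsilon\log\frac T\delta)$ fresh examples. Return a misclassified example if there is one, and otherwise output the hypothesis. ■

## 6 A Lower Bound for Proper Equivalence Queries

Angluin's method of approximate fingerprints [A90], as sharpened in [HKSS12], gives lower bounds for learning DNF with DNF hypotheses. We adapt the method to hypotheses that are arbitrary width two programs. Let $n=q^2$. Call a point *light* if its weight is less than $q$, and *heavy* if its weight is at least $n/10$.

**Lemma 9** *Let $q$ be sufficiently large and let $k\le2^{q/1200}$. Every $h\in\mathcal W_2(k)$ rejects a light point or accepts a heavy point.*

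**Proof** Write $h$ as a list of at most $k(n+1)$ rules as in Lemma 1, omitting those with empty flats. Let $p=1/(100q)$. Choose a random term $\rho$ by independently setting each variable to 0 with probability $1/2$, setting it to 1 with probability $p$, and otherwise leaving it free.

Let $F$ be a flat of the list, and consider the blocks of the set $F$. The block containing the index 0 has one allowed pattern of values. Every other block has two allowed patterns, which are complementary. The flat $F$ is the product of these choices. Call a variable *loose* if it forms a block by itself. Note that a pattern of weight $a$ is compatible with $\rho$ with probability at most $2^{-a}$. We bound the probabilities of three bad events.

1. *$F$ meets $\rho$, and more than $n/4$ variables are not loose.* With this many such variables, $F$ implies at least $n/12$ equations on disjoint sets of variables. To obtain them, take single variables from the block of 0 and disjoint pairs from the other blocks. The term $\rho$ violates each equation independently with probability at least $p$. So the event has probability at most $e^{-pn/12}=e^{-q/1200}$.

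2. *Some pattern of weight at least $q/4$ is compatible with $\rho$.* This has probability at most $(2n+1)2^{-q/4}$.

3. *$F$ meets $\rho$, and all points of $F\cap\rho$ have weight more than $q/2$.* For a block $C$ let $Z_C=(4/3)^{W}$, where $W$ is the least weight of a compatible pattern. Let $Z_C=0$ if no pattern is compatible. The variables $Z_C$ are independent, and the block of 0 has $\mathbf E Z_C\le1$.

   Let another block have patterns of weights $a\le b$, with their ones on the sets $U$ and $V$ respectively. If only the second pattern is compatible, then $\rho$ has no 0 in $V$, and it has either a 0 in $U$ or a 1 in $V$. Therefore
   $$\mathbf E Z_C\le(\tfrac23)^a+(1-2^{-a})(\tfrac23)^b+2pb(\tfrac23)^b\le(\tfrac23)^a(2-2^{-a})+2p\le1+2p.$$
   By Markov's inequality applied to $\prod_CZ_C$, the event has probability at most $e^{2pn}(3/4)^{q/2}\le e^{-q/10}$.

With probability $1-o(1)$ at least $0.4n$ variables are free. By a union bound we can fix such a $\rho$ for which no flat of the list has a bad event. Let $F\wedge\ell$ be the first test that meets $\rho$. Then $h$ is constant on $E=\rho\cap F\cap\ell$. It remains to find both a light and a heavy point in $E$.

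The set $F\cap\rho$ has a point of weight at most $q/2$. Suppose that $\ell=0$ there. Since $\ell$ is affine and equals 1 somewhere on the product set $F\cap\rho$, switching a single block to its other compatible pattern makes $\ell=1$. This adds less than $q/4$ to the weight. In either case $E$ has a light point.

At least $0.15n$ variables are both loose and free. Take any point of $E$ and set all of these variables to 1. If $\ell$ becomes 0 then it depends on one of them, and we set that one to 0. The result is in $E$ and has weight at least $0.15n-1\ge n/10$. ■

**Theorem 10** *Let $n$ be a square. Every deterministic algorithm that learns monotone width two programs of size $O(n)$ from equivalence queries, with width two programs as hypotheses, takes time $2^{\Omega(\sqrt n)}$.*

**Proof** For each partition of the variables into $q$ sets of size $q$, consider the function that accepts when all variables of some set are 0. It is a read-once DNF, so it has a monotone program of size $O(n)$. All of these functions accept every light point. A given heavy point is accepted by at most a fraction $q(9/10)^q$ of them.

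Suppose that every hypothesis has at most $2^{q/1200}$ sinks. Answer each query with a point supplied by Lemma 9. A light counterexample rules out none of the targets, and a heavy one rules out at most a fraction $q(9/10)^q$. So some target is consistent with all the answers as long as fewer than $(10/9)^q/q$ queries have been made. The algorithm must therefore make $2^{\Omega(q)}$ queries or write down a hypothesis of size $2^{\Omega(q)}$. ■

For proper equivalence queries and targets of polynomial size, the logarithm of the optimal running time is thus $\tilde\Theta(\sqrt n)$ in the monotone case. For general width two programs it lies between $\Omega(\sqrt n)$ and $\tilde O(n^{2/3})$, and we leave this gap open.
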